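# LAYERED AMBIGUITY, φ-DIVERGENCES, AND NEIGHBORHOODS THAT COMPOSE

Claude

*Autonomous unpublished manuscript*

**Abstract**

In distributionally robust optimization, ambiguity often comes in layers, so that the distributions to be guarded against form a neighborhood of a neighborhood of the nominal one. We ask when two φ-divergence layers amount exactly to one φ-divergence neighborhood, with φ and the radius independent of the nominal distribution. The worst-case expectation then keeps its regret formula in two scalar variables. The state space is any finite set with at least five elements, and no differentiability is assumed.

For two convex divergence functions that are finite on $(0,\infty)$ and not affine near 1, this happens at all small radii if and only if both are, up to normalization, the same member of the list
$$(\sqrt q-1)^2,\qquad (q^{1/p}-1)_+^p,\qquad (1-q^{1/p})_+^p\qquad(1\le p<\infty).$$
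If one layer comes from a function that is finite and strictly convex on $(0,\infty)$, a single pair of radii already forces the outcome to be a Hellinger neighborhood or the set of all distributions. We also find all nests of φ-divergence neighborhoods in which radii add, with φ allowed to vary with the radius. Apart from the trivial nest they form three explicit families, one of which contains conditional value-at-risk and total variation.

**Keywords:** *distributionally robust optimization, stochastic divergences, φ-divergences, measures of regret, Hellinger divergence, superquantile divergence, distortion semigroups.*

## 1 Ambiguity in layers

A distributionally robust model replaces the expected loss under a nominal distribution $P_0$ by the largest expected loss over distributions near $P_0$. In Rockafellar's account [14], nearness is measured by a stochastic divergence, and the neighborhoods of all radii generate a spectrum of coherent risk measures. The prototype is conditional value-at-risk (CVaR), which he derives from the divergence $\max Q-1$, where $Q=P/P_0$.

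For a φ-divergence neighborhood $\{P\mid E_{P_0}[\varphi(Q)]\le\beta\}$, the worst-case expectation of a loss $X$ is
$$\mathcal R(X)=\inf_{\lambda>0,\,C}\Big\{C+\lambda E_{P_0}\big[v(\lambda^{-1}[X-C])\big]\Big\},\qquad v=\beta+\varphi^*. \tag{1.1}$$
See [1], [4] and [14, (4.28)]. In the language of the risk quadrangle [15], this is a regret formula. It turns a robust problem into an ordinary stochastic program with two extra variables.

The CVaR spectrum has a further property. If $M\le\alpha P_0$ and $P\le\alpha'M$, with $\alpha,\alpha'\ge1$, then $P\le\alpha\alpha'P_0$, and every such $P$ can be reached in this way. A neighborhood of a neighborhood is thus again a neighborhood. Wasserstein divergence with a metric as its cost behaves likewise.

Such layers arise when sampling error is combined with corruption [3], when a distribution drifts over several periods, and when the quantity being made robust is itself a risk measure [12]. In general each layer brings its own pair $(C,\lambda)$, while covering the layers by one larger neighborhood adds conservatism. Our aim is to find out when one φ-divergence neighborhood represents two layers exactly, for all nominal distributions at once. There are three results, valid on any finite state space with at least five elements.

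1. **One pair of radii (Theorem 4.1).** Suppose one layer comes from a function that is finite and strictly convex on $(0,\infty)$, and the two layers do not reach every distribution. Then they collapse to one only if the outcome is a Hellinger neighborhood, and we give the exact condition. In particular, a Kullback–Leibler or χ² layer never collapses nontrivially with another φ-divergence layer, at any radii.

2. **All small radii (Theorem 4.2).** Among functions finite on $(0,\infty)$ and not affine near 1, collapse at all small radii requires the two layers to use the same divergence. It must be the Hellinger divergence or one of
$$\sum_\omega\big(P(\omega)^{1/p}-P_0(\omega)^{1/p}\big)_+^p,\qquad \sum_\omega\big(P_0(\omega)^{1/p}-P(\omega)^{1/p}\big)_+^p,\qquad 1\le p<\infty. \tag{1.2}$$
The first expression is total variation at $p=1$ and, after a change of scale, tends to the CVaR divergence as $p\to\infty$.

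3. **Additive nests (Theorem 5.1).** CVaR neighborhoods are φ-divergence neighborhoods for an indicator function φ that changes with the radius. Allowing φ to change in any manner, we list all nests in which radii add. The list includes a family parameterized by a convex function on $[0,1]$.

The closest earlier work concerns the triangle inequality, which gives only one of the two inclusions needed here. Total variation is, up to a factor, the only φ-divergence that is itself a metric [11], but many others become metrics when raised to a power [10], [8]. The spherical geometry of Hellinger divergence is classical [5]. Since all smooth φ with $\varphi''(1)>0$ have the Fisher metric as their local form (compare [6]), it is the expected answer for a single such φ composed with itself. That local reasoning does not apply at one pair of radii, to different layers, or without smoothness.

The two-sided versions of (1.2) are the Matusita divergences. The root transform behind them straightens geodesics among positive measures, but not among probability distributions [2]. Asymmetric distances of max type on the simplex are studied in [9]. Cherny and Filipović [7] classified semigroups of concave distortions, and their theorem is a tool in Section 5.

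Section 2 derives multipliers from a composition identity. Section 3 constructs the three families. Section 4 proves the two-layer theorems, and Section 5 classifies the additive nests.

## 2 Multipliers for a composition of neighborhoods

State spaces Ω are finite. It is convenient to combine φ and the radius into one homogeneous function.

**Definition 2.1** (profiles and φ-systems). *A profile is a closed sublinear function $\Phi:\mathbb R^2\to(-\infty,\infty]$ with $\operatorname{dom}\Phi\subset\mathbb R_+^2$ that is finite near $(1,1)$ and has $\Phi(1,1)<0$. Its φ-system is the set of pairs of distributions*
$$B(\Phi)=\{(P_0,P)\mid \Phi[P_0,P]\le0\},\qquad \Phi[P_0,P]=\sum_\omega\Phi(P_0(\omega),P(\omega)).$$
*The system is trivial if it contains all pairs. The profiles $k\Phi(a,b)+c(b-a)$ with $k>0$, which have the same system, are called equivalent to Φ.*

Profiles are exactly the closures of the functions $a\varphi(b/a)-\beta a$, where $\beta>0$ and φ is closed convex on $[0,\infty)$, finite near 1, and zero at 1. For $P_0$ of full support, the section of $B(\Phi)$ at $P_0$ is the usual neighborhood, and $v$ in (1.1) is the conjugate of $\Phi(1,\cdot)$.

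By sublinearity, merging states cannot increase $\Phi[P_0,P]$. Splitting a state proportionally, or adding null states, leaves it unchanged. The *reversal* of a system exchanges $P_0$ and $P$; it has the profile $\Phi(b,a)$.

**Definition 2.2** (composition and additive nests). *The composition $B*B'$ consists of the pairs $(P_0,P)$ for which some intermediate distribution $M$ has $(P_0,M)\in B$ and $(M,P)\in B'$. An additive nest is a family of φ-systems $B_t$, $t>0$, with $B_s*B_t=B_{s+t}$.*

Systems and their compositions are compact and convex, and full-support pairs are dense in them. They are therefore determined by their worst-case expectations at full-support $P_0$. Those values are unchanged if absolute continuity is demanded in each layer, as in [14, (3.7)], because $M$ and $P$ can be mixed with a little of $P_0$.

The rest of this section concerns an identity
$$B(\Phi_1)*B(\Phi_2)=B(\Phi). \tag{2.1}$$

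**Proposition 2.3** (five states suffice). *If (2.1) holds on one state space with at least five elements, it holds on every finite state space. Moreover, $\Phi(a,b)$ is finite whenever $\Phi_1(a,m)$ and $\Phi_2(m,b)$ are.*

**Proof.** The identity passes to smaller spaces by adding null states and merging them back. The finiteness follows by applying it to the two states with masses $\varepsilon(a,m,b)$ and $(1,1,1)-\varepsilon(a,m,b)$, for small ε.

Take a triple $(P_0,M,P)$ admitted by the left side of (2.1) on any space. Attach to each state the vector
$$\big(m-a,\ b-m,\ \Phi_1(a,m),\ \Phi_2(m,b),\ -\Phi(a,b)\big), \tag{2.2}$$
where $(a,m,b)$ are its three masses. By Carathéodory's theorem for cones, the sum of these vectors is a nonnegative combination of at most five of them. If $\Phi[P_0,P]>0$, normalizing that combination contradicts (2.1) on five states.

Conversely, let $(P_0,P)\in B(\Phi)$. The weights $r_\omega\ge0$ with $\sum r_\omega(b-a)=0$ and $\sum r_\omega\Phi(a,b)\le0$ form a cone whose extreme rays have at most three nonzero entries. Write $r\equiv1$ as a sum of extreme vectors. Each gives a multiple of a pair in $B(\Phi)$ on at most three states, which has an intermediate. By sublinearity, the sum of the correspondingly scaled intermediates is an intermediate for $(P_0,P)$. □

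From now on, composition identities are understood on all finite spaces. Put
$$z(a,b)=(b-a,\ \Phi(a,b)).$$
A finite list of vectors in $\operatorname{dom}\Phi$, not all zero, is *tight* if its $z$-values sum to zero. After scaling, it is a pair with $\Phi[P_0,P]=0$. We also speak of intermediates for such lists, scaled accordingly.

**Lemma 2.4** (multipliers). *Under (2.1) there are $\lambda_1,\lambda_2\ge0$ and $c_1,c_2$ such that the functions*
$$\Psi_1(a,m)=\lambda_1\Phi_1(a,m)+c_1(m-a),\qquad \Psi_2(m,b)=\lambda_2\Phi_2(m,b)+c_2(b-m),$$
*with $0\cdot\infty=\infty$, satisfy*
$$\Phi(a,b)\le\Psi_1(a,m)+\Psi_2(m,b)\quad\text{for all }a,m,b. \tag{2.3}$$
*For any intermediate of a tight list, equality holds at every state, and $\sum\Psi_1=\sum\Psi_2=0$.*

**Proof.** By (2.1), the convex cone generated by the vectors (2.2) does not meet $\{0\}^2\times(-\infty,0)^3$. Separation [13, Section 11] yields a nonzero $(c_1,c_2,\lambda_1,\lambda_2,\lambda_0)$, with all $\lambda_i\ge0$, whose inner product with every vector (2.2) is nonnegative. If $\lambda_0=0$, the triple $(1,1,1)$ gives $\lambda_1=\lambda_2=0$, and nearby triples give $c_1=c_2=0$. So we can take $\lambda_0=1$, which is (2.3). For a tight list and an intermediate,
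$$0=\sum\Phi\le\sum\Psi_1+\sum\Psi_2,$$
and both sums on the right are nonpositive. □

Say that a cone $S\subset\operatorname{dom}\Phi$ *spans* if every point of $\mathbb R^2$ is a finite sum of values of $z$ on $S$.

**Lemma 2.5** (the intermediate mass). *Assume (2.1), and suppose some cone $S$ spans.*

(a) *$\Phi(a,b)=\min_m\{\Psi_1(a,m)+\Psi_2(m,b)\}$ on $\operatorname{dom}\Phi$.*

(b) *The minimizer is unique if $a,b>0$ and Φ is not linear on any neighborhood of $(a,b)$.*

(c) *If the minimizer $m$ is unique throughout $S$, then on $S$ each of $m-a$, $\Psi_1(a,m)$ and $\Psi_2(m,b)$ is a fixed linear combination of $b-a$ and $\Phi(a,b)$.*

**Proof.** Every vector of $\operatorname{dom}\Phi$ can be completed to a tight list, so (a) follows from Lemma 2.4.

For (b), suppose there is an interval of minimizers. Both $\Psi_1(a,\cdot)$ and $\Psi_2(\cdot,b)$ are affine on it. For $m$ inside the interval, homogeneity makes $\Psi_1$ and $\Psi_2$ linear near $(a,m)$ and $(m,b)$, with opposite coefficients of $m$. This $m$ remains a local, hence global, minimizer for all nearby $(a,b)$. By (2.3) and (a), Φ is linear there.

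For (c), let $f$ be one of the three functions. It is positively homogeneous and sums to zero over every tight list in $S$. Two lists with the same $\sum z$ can be completed to tight lists by the same third list, so they have the same $\sum f$. Thus $\sum f=\ell(\sum z)$ for an additive, positively homogeneous, and hence linear function ℓ on $\mathbb R^2$. □

## 3 Three families with additive radii

**Example 3.1** (Hellinger neighborhoods). *For $0<t<\pi/2$ let $B_t=B(H_t)$, where*
$$H_t(a,b)=(a+b)\cos t-2\sqrt{ab},$$
*and let $B_t$ be trivial for $t\ge\pi/2$. This is an additive nest.*

**Detail.** The condition says that the angle between the unit vectors $\sqrt{P_0}$ and $\sqrt P$ is at most $t$. Angles obey the triangle inequality, and the great-circle arc between two nonnegative vectors stays nonnegative. □

Here $\varphi(q)=(\sqrt q-1)^2$ and $\beta=2-2\cos t$. In (1.1), $v(x)=\beta+x/(1-x)$ for $x<1$, and $v(x)=\infty$ otherwise.

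**Example 3.2** (one-sided power neighborhoods). *Let $1<p<\infty$, $\kappa\ge0$ and $k>0$. Put $\alpha_t=\exp(\kappa t)$ and $\rho_t=k\int_0^t\alpha_r\,dr$. Then*
$$B_t=\big\{(P_0,P)\ \big|\ \|(P^{1/p}-\alpha_tP_0^{1/p})_+\|_p\le\rho_t\big\}, \tag{3.1}$$
*with the unweighted $\ell^p$ norm, is an additive nest. So is its reversal.*

**Detail.** The function $(b^{1/p}-\alpha a^{1/p})_+^p$ is the gauge of the region under the concave function $(\alpha a^{1/p}+1)^p$, so $B_t$ is a φ-system. We have
$$\alpha_{s+t}=\alpha_s\alpha_t,\qquad \rho_{s+t}=\rho_t+\alpha_t\rho_s, \tag{3.2}$$
and Minkowski's inequality gives $B_s*B_t\subset B_{s+t}$.

For $(P_0,P)\in B_{s+t}$, let $Z=(P^{1/p}-\alpha_{s+t}P_0^{1/p})_+/\rho_{s+t}$, so that $\|Z\|_p\le1$. Define
$$\underline M=\big[(P^{1/p}-\rho_tZ)_+/\alpha_t\big]^p,\qquad \overline M=\big[\alpha_sP_0^{1/p}+\rho_sZ\big]^p.$$
Then $\underline M\le\overline M$ by (3.2), while $\underline M\le P$ and $\overline M\ge P_0$. Some $M$ between $\underline M$ and $\overline M$ therefore has total mass 1, and it is an intermediate. □

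The argument also works for $p=1$. For $p>1$, conjugation gives
$$v(x)=\rho_t^p+\frac{\alpha_t^p\,x_+}{\big(1-x_+^{1/(p-1)}\big)^{p-1}}\quad(x<1),\qquad v(x)=\infty\quad(x\ge1).$$
With $\kappa=0$ these are the neighborhoods of the first divergence in (1.2). For full-support $P_0$,
$$\lim_{p\to\infty}p\,\|(P^{1/p}-P_0^{1/p})_+\|_p=\log\max Q,$$
which is the CVaR divergence on a logarithmic scale.

The third family needs more notation. Let $e\not\equiv0$ be a finite convex function on $[0,1]$ whose end values $e_0,e_1\ge0$ satisfy
$$e(x)\ge\max\{e_0(1-x),\,e_1x\}. \tag{3.3}$$
Put
$$\kappa=e_1-e_0,\qquad \alpha_t=\exp(\kappa t),\qquad \rho_t=e_0\int_0^t\alpha_r\,dr,\qquad \Gamma(x)=e_0+\kappa x-e(x). \tag{3.4}$$
Then (3.2) holds, and Γ is concave with $0\le\Gamma(x)\le\min\{e_1x,e_0(1-x)\}$. Let $f_t$ be the flow of $\dot x=-\Gamma(x)$ on $[0,1]$, and put $v_t=\rho_t+\alpha_tf_t$.

**Example 3.3** (neighborhoods defined by bounded losses). *The sets*
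$$B_t=\big\{(P_0,P)\ \big|\ E_P[X]\le E_{P_0}[v_t(X)]\ \text{ for all }X:\Omega\to[0,1]\big\} \tag{3.5}$$
*form an additive nest.*

The choice $e\equiv1$ gives total variation. The choice $e(x)=x$ gives the CVaR neighborhoods $P\le\exp(t)P_0$, and $e(x)=1-x$ gives the contamination neighborhoods $P\ge\exp(-t)P_0$.

**Detail.** Either $\Gamma\equiv0$, or $\Gamma>0$ on $(0,1)$ and $f_t'=\Gamma(f_t)/\Gamma$ there. In both cases $v_t$ is convex and continuously differentiable, with
$$v_t'(x)=\exp\int_0^te'(f_r(x))\,dr.$$
Also $\partial_tv_t=\alpha_te(f_t)\ge0$, so $B_t$ increases with $t$. If $e_0e_1=0$, the set $B_t$ is a CVaR or contamination system, which comes from an indicator φ. Otherwise $e>0$, and $\max_{0\le x\le1}\{bx-av_t(x)\}$ is a profile for $B_t$. The inclusion $B_s*B_t\subset B_{s+t}$ follows from $v_{s+t}=\rho_t+\alpha_t\,v_s\circ f_t$.

For the opposite inclusion it is enough to treat full-support pairs with $P\ne P_0$. The maximum over $X$ of $E_P[X]-E_{P_0}[v_T(X)]$ is continuous in $T$ and positive at $T=0$. After decreasing $s$ and $t$, we may assume it is zero at $T=s+t$. Let $X$ attain it, and for $0\le r\le T$ put
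$$X_r=f_{T-r}(X),\qquad N_r=P_0\,v_r'(X_r)=P_0\exp\int_0^re'(X_\tau)\,d\tau.$$
Optimality gives $P\le N_T$ where $X=0$, $P\ge N_T$ where $X=1$, and $P=N_T$ on the set $\Omega'$ of remaining states. The function $n_r=\sum_{\Omega'}N_r$ is convex in $r$, because $e'(X_r)$ is nondecreasing. It is at most 1 at both ends, hence throughout.

Define masses $l_r$ for $\{X=0\}$ and $h_r$ for $\{X=1\}$ by
$$l_r+h_r+n_r=1,\qquad h_r+\sum_{\Omega'}N_rX_r=\rho_r+\alpha_rE_{P_0}[X_0]. \tag{3.6}$$
At $r=0$ and $r=T$, these are the masses of the two sets under $P_0$ and $P$. Differentiation gives, almost everywhere,
$$\dot h=\kappa h+e_0(1-n)+\sum_{\Omega'}N_r\big[e(X_r)-X_re'(X_r)\big],$$
$$\dot l=\kappa l-e_1(1-n)-\sum_{\Omega'}N_r\big[e(X_r)+(1-X_r)e'(X_r)\big].$$
By (3.3), $e'(1)\le e_1$ and $e'(0)\ge-e_0$, so convexity makes both brackets nonnegative. Hence $\dot h\ge\kappa h$ and $\dot l\le\kappa l$. Since $h_0\ge0$ and $l_T\ge0$, both masses are nonnegative on $[0,T]$. Using $1-n=l+h$, we now get $\dot h\ge e_1h\ge e'(1)h$ and $\dot l\le-e_0l\le e'(0)l$. Therefore
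$$h_0v_s'(1)\le h_s\le h_T/v_t'(1),\qquad l_T/v_t'(0)\le l_s\le l_0v_s'(0).$$

We can thus choose $M$ equal to $N_s$ on $\Omega'$, with totals $h_s$ and $l_s$ on the other two sets, such that
$$P_0v_s'(1)\le M\le P/v_t'(1)\ \text{ on }\{X=1\},\qquad P/v_t'(0)\le M\le P_0v_s'(0)\ \text{ on }\{X=0\}.$$
These are the optimality conditions for $X_s$ to maximize $E_M[\cdot]-E_{P_0}[v_s(\cdot)]$ and for $X$ to maximize $E_P[\cdot]-E_M[v_t(\cdot)]$. By (3.6), $M$ is a distribution and both maxima are zero. □

## 4 When two layers collapse to one

Call a profile *strict* if $\Phi(1,\cdot)$ is finite and strictly convex on $(0,\infty)$.

**Theorem 4.1** (rigidity at one pair of radii). *Let $\Phi_1,\Phi_2$ be profiles, at least one of them strict, and let Ω have at least five elements. Then $B(\Phi_1)*B(\Phi_2)$ is a nontrivial φ-system if and only if there are $s,t>0$ with $T=s+t<\pi/2$ such that, after passing to equivalent profiles,*
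$$\Phi_1(a,m)=H_s(a,m)\ \text{ for }m\ge u_1^2a,\qquad \Phi_2(m,b)=H_t(m,b)\ \text{ for }m\ge u_2^2b, \tag{4.1}$$
*where $u_1=\sin t/\sin T$ and $u_2=\sin s/\sin T$. The composition is then $B(H_T)$.*

**Proof.** Assume (2.1) with $B(\Phi)$ nontrivial. By reversal we may take $\Phi_1$ to be strict.

*Linearity of the intermediate mass.* Taking $m=b$ in (2.3) shows that Φ is finite on the open quadrant. Some full-support pair has $\Phi[P_0,P]>0$, while $\Phi(1,1)<0$ and $b-a$ takes both signs. Hence the open quadrant spans. If $\lambda_1=0$, Lemma 2.5(a) would express Φ there as $-c_1a$ plus a function of $b$. Then Φ would be linear and $B(\Phi)$ trivial. So $\lambda_1>0$. Up to here we have used only the finiteness of $\Phi_1$.

Strict convexity now makes the minimizer $m(a,b)$ unique on the open quadrant, and Lemma 2.5(c) applies. In particular,
$$m=a+\theta_1(b-a)+\theta_2\Phi(a,b) \tag{4.2}$$
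is continuous. We cannot have $m\equiv b$. Otherwise a tight full-support pair $(P_0,P)$ would lie in $B(\Phi_1)$, and all $(P_0,P')$ with $P'$ near $P$ would lie in $B(\Phi)$. But the convex function $\Phi[P_0,\cdot]$ is negative at $P_0$ and zero at $P$, so it is positive just beyond $P$. Symmetrically, $m\not\equiv a$.

Let $J$ be a component of the nonempty open set $\{q>0\mid m(1,q)>0\}$. On $J$ put $x=1/m(1,q)$ and $y=qx$. Neither is constant: that would give $J=(0,\infty)$ and, by conservation of total mass, $m\equiv a$ or $m\equiv b$.

Let $\chi_1=\Psi_1(\cdot,1)$ and $\chi_2=\Psi_2(1,\cdot)$. The function $\Psi_1(x,\cdot)+\Psi_2(\cdot,y)$ is minimized at 1, so wherever the derivatives exist,
$$[x\chi_1'(x)-\chi_1(x)]+[y\chi_2'(y)-\chi_2(y)]=0. \tag{4.3}$$

*The case $\theta_2=0$ is impossible.* Here $y$ is a nonconstant affine function of $x$. By Lemma 2.5(c),
$$\chi_1(x)=k\Phi(x,y)+c(y-x),\qquad \chi_2(y)=(1-k)\Phi(x,y)-c(y-x),$$
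and $k\ne0$ because $\chi_1$ is not affine. Substitution turns (4.3) into $(x-x_0)\chi_1'(x)-\chi_1(x)=\text{const}$ for some $x_0$. Infinitely many tangents of the strictly convex function $\chi_1$ would then pass through one point, which cannot happen.

*The case $\theta_2\ne0$.* Now Φ is a linear combination of $a,m,b$, and Lemma 2.5(c) gives
$$\chi_1(x)=k_1y+\text{affine}(x),\qquad \chi_2(y)=k_2x+\text{affine}(y). \tag{4.4}$$
Thus $k_1\ne0$, and $y$ is a strictly convex or strictly concave function of $x$. Equation (4.3) holds for all but countably many $x$. Its first bracket is strictly increasing in $x$ and its second is nondecreasing in $y$, so $r=dy/dx$ is negative. Substituting (4.4) into (4.3) yields a constant $k$ with
$$y-xr=\frac{kr}{k_2-k_1r},$$
again outside a countable set.

The left side is the intercept of the tangent with slope $r$. Two tangents meet between their points of contact, so the difference quotient of the intercept with respect to $r$ tends to $-x$ as the points come together. Consequently
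$$x=\frac{-kk_2}{(k_2-k_1r)^2},\qquad y=\frac{-kk_1r^2}{(k_2-k_1r)^2}.$$
So $u_1=\sqrt{-k_2/k}$ and $u_2=\sqrt{-k_1/k}$ are positive, and $r<0$ gives $u_1\sqrt x+u_2\sqrt y=1$. By continuity,
$$m=(u_1\sqrt a+u_2\sqrt b)^2 \tag{4.5}$$
for $b/a\in J$. This forces $J=(0,\infty)$.

By (4.2), Φ is a linear function plus a nonzero multiple of $\sqrt{ab}$. It is therefore equivalent to $H_T$ for some $0<T<\pi/2$. Summing (4.5) over a tight pair gives $u_1^2+u_2^2+2u_1u_2\cos T=1$, so $u_1,u_2$ have the stated form.

By (4.4) and (4.5), on the cone $m\ge u_1^2a$ the function $\Psi_1$ is linear plus a nonzero multiple of $\sqrt{am}$. For a tight pair we have $\sum\Psi_1=0$ and $\sum\sqrt{am}=u_1+u_2\cos T=\cos s$. This identifies $\Psi_1$ with a profile equivalent to $H_s$ on that cone. The same reasoning applies to $\Psi_2$ and shows in particular that $\lambda_2>0$. We have proved (4.1).

*Sufficiency.* Expansion verifies
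$$\frac{H_s(a,m)}{\sin s}+\frac{H_t(m,b)}{\sin t}-\frac{H_T(a,b)}{\sin T}=(\cot s+\cot t)\big(\sqrt m-u_1\sqrt a-u_2\sqrt b\big)^2.$$
For $a,b>0$, the point (4.5) is interior to both cones in (4.1). It remains a local, hence global, minimizer when $H_s,H_t$ are replaced by $\Phi_1,\Phi_2$. The left side thus stays nonnegative. This extends to $ab=0$ by adding $\varepsilon(1,1,1)$ and letting $\varepsilon\searrow0$. So the composition lies in $B(H_T)$.

For a tight pair of $B(H_T)$, formula (4.5) provides an intermediate. Any other pair in $B(H_T)$ becomes tight when a suitable common fraction of every state $(a,b)$ is split into multiples of $(a,0)$ and $(0,b)$. Merging back gives its intermediate. □

Without strict convexity there are other solutions, as Section 3 shows. The next theorem finds all of them that persist as the radii vary.

By a *divergence function* we mean a finite convex φ on $(0,\infty)$ with $\varphi(1)=0$ that is not affine near 1. The last condition says exactly that the divergence vanishes only when $P=P_0$. Two such functions are *equivalent* if they differ by a positive factor and a multiple of $q-1$. Write $B^\varphi_\beta$ for the system of radius β.

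**Theorem 4.2** (the divergences that compose). *Let $\varphi_1,\varphi_2$ be divergence functions, and let Ω have at least five elements. The following are equivalent.*

(a) *For all sufficiently small $\beta,\gamma>0$, the composition $B^{\varphi_1}_\beta*B^{\varphi_2}_\gamma$ is a φ-system, with a profile that may depend on β and γ.*

(b) *Both functions are equivalent to one and the same φ among*
$$(\sqrt q-1)^2,\qquad (q^{1/p}-1)_+^p,\qquad (1-q^{1/p})_+^p\qquad(1\le p<\infty).$$

*For these φ, and all $\beta,\gamma>0$, one has $B^\varphi_\beta*B^\varphi_\gamma=B^\varphi_\delta$ for some δ. In the power cases $\delta^{1/p}=\beta^{1/p}+\gamma^{1/p}$.*

**Proof.** Examples 3.1 and 3.2 give the last assertion, and with it (b)⇒(a). Assume (a). Put
$$\chi_1(x)=x\varphi_1(1/x),\qquad \chi_2=\varphi_2,\qquad h_i(x)=x\chi_i'(x)-\chi_i(x).$$
Consider two-state distributions $P_0,M,P$ that give the first state masses $0<a<m<b<1$. Write
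$$x_-=\frac am,\qquad x_+=\frac{1-a}{1-m},\qquad y_+=\frac bm,\qquad y_-=\frac{1-b}{1-m}.$$
For small β and γ, let $a$ and $b$ be determined from $m$ by
$$m\chi_1(x_-)+(1-m)\chi_1(x_+)=\beta,\qquad m\chi_2(y_+)+(1-m)\chi_2(y_-)=\gamma. \tag{4.6}$$
This is possible for $m$ in an open interval, which exhausts $(0,1)$ as the radii shrink. The second equation says that the chord of $\chi_2$ from $y_-$ to $y_+$ passes through $(1,\gamma)$. Rotating the chord shows that $y_\pm$ are continuous and strictly monotone in $m$. The same holds for $x_\pm$.

The mass $b$ is the largest reachable from $a$ in the two steps. Hence the composition is nontrivial. As at the start of the previous proof, its profile is finite on the open quadrant and $\lambda_1,\lambda_2>0$. The pair $(P_0,P)$ is therefore tight. By Lemma 2.4, the intermediate mass minimizes $\Psi_1+\Psi_2$ at each state. For all but countably many $m$, this gives
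$$\lambda_1h_1(x_-)+\lambda_2h_2(y_+)=c=\lambda_1h_1(x_+)+\lambda_2h_2(y_-), \tag{4.7}$$
where $\lambda_1,\lambda_2,c$ depend only on the radii.

It follows that $\chi_2$ is affine near $y_+$ if and only if $\chi_1$ is affine near $x_-$. The latter condition does not involve γ. Any two points of $(1,\infty)$ occur as $y_+$ for the same small $m$ and two small values of γ, and β can then be taken small enough for $a$ to exist. So $\chi_2$ is either affine or strictly convex on all of $(1,\infty)$. Taking $m$ near 1 gives the same alternative on $(0,1)$. The argument applies equally to $\chi_1$, and (4.7) shows that $\varphi_1$ and $\varphi_2$ have the same type on each side of 1.

If both sides are affine, both functions are equivalent to $(q-1)_+$.

If both sides are strictly convex, Theorem 4.1 applies. It makes both functions equivalent to $(\sqrt q-1)^2$ near 1. After normalizing accordingly, $\beta=2-2\cos s$ and $\gamma=2-2\cos t$. Letting $\gamma\searrow0$ with β fixed sends $u_1$ to 0, so (4.1) identifies $\varphi_1$ on all of $(0,\infty)$. Letting $\beta\searrow0$ identifies $\varphi_2$.

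Up to reversal, there remains the case in which both functions vanish on $(0,1]$, after normalization, and are strictly convex beyond 1. Then $c=0$ in (4.7), and (4.6) reads $\chi_1(x_-)=\beta/m$ and $\chi_2(y_+)=\gamma/m$. Using the inverses of these strictly monotone branches, let
$$j_1=-h_1\circ\chi_1^{-1},\qquad j_2=h_2\circ\chi_2^{-1},$$
in right-continuous versions. They are positive and strictly increasing. By (4.7),
$$\frac{j_2(\gamma/m)}{j_2(\gamma/m')}=\frac{j_1(\beta/m)}{j_1(\beta/m')}$$
whenever both $m$ and $m'$ are admissible. The right side does not involve γ. Taking $m,m'$ and the radii small, we conclude that $j_2(kr)/j_2(r)$ depends only on $k>0$. By monotonicity $j_2(r)=C_2r^\mu$ with $\mu>0$, and then $j_1(r)=C_1r^\mu$ on its domain. Thus, almost everywhere,
$$y\chi_2'-\chi_2=C_2\chi_2^\mu\quad(y>1),\qquad \chi_1-x\chi_1'=C_1\chi_1^\mu\quad(x<1).$$
Since $\chi_2(1)=0$ and $\chi_2$ is not identically zero, uniqueness for Lipschitz differential equations forces $\mu<1$. With $p=1/(1-\mu)$, the equations are linear in $\chi_i^{1/p}$. Their solutions are $\chi_2=C_2^p(y^{1/p}-1)^p$ and $\chi_1=C_1^p(1-x^{1/p})^p$. Both $\varphi_i$ are therefore multiples of $(q^{1/p}-1)_+^p$. □

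## 5 The complete list of additive nests

We now let the profile change with the radius. No continuity in the radius is assumed, and profiles may take the value ∞ inside the quadrant.

**Theorem 5.1** (classification of additive nests). *On a state space with at least five elements, every additive nest whose members are not all trivial is, after a linear change of the scale of $t$, one of the following: the nest of Example 3.1, a nest of Example 3.2 or its reversal, or a nest of Example 3.3.*

The proof uses the following theorem of Cherny and Filipović [7, Theorem 2.1]. Let $g_t$, $t>0$, be concave nondecreasing maps of $(0,1]$ into itself with $g_t(1)=1$ and $g_s\circ g_t=g_{s+t}$. Suppose they are neither all the identity nor all identically 1. Then there is a concave $G:(0,1)\to(0,\infty)$ such that $g_t$ is the flow of $\dot m=G(m)$, stopped at 1.

**Proof.** Let $\Phi_t$ be a profile of $B_t$. Additive nests that agree for small $t$ agree for all $t$.

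**Step 1: two states.** Identify a two-state distribution with the mass of its first state. Let $g_t(a)$ be the largest $b$ with $(a,b)\in B_t$. These maps are concave, fix 1, and hence are nondecreasing. They form a semigroup, and $g_t(a)>a$ on $(0,1)$. If $g_t\equiv1$, then $B_t$ contains a pair with disjoint supports, and by splitting and merging it is trivial.

The cited theorem therefore supplies $G$. Let $F:I\to(0,1)$ be a maximal solution of $F'=G(F)$. For $0<T<|I|$ and $y\in I_T=\{y\mid y,y+T\in I\}$, put
$$a=F(y),\qquad b=F(y+T),\qquad \Phi=\Phi_T.$$
Call $(a,b)$ an *upper vector* and $(1-a,1-b)$ a *lower vector*. As $y$ varies, their positive multiples form the *upper cone* and the *lower cone*.

By concavity, $G(m)/m$ is nonincreasing and $G(m)/(1-m)$ is nondecreasing. Call $y$ *regular* if neither is constant on $[a,b]$. If $y$ is not regular, $G$ is affine on $[a,b]$. Regular points form an open set, on which $b/a$ and $(1-b)/(1-a)$ have negative derivatives. There both vectors are interior to $\operatorname{dom}\Phi$, and the maximality of $b$ gives
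$$\Phi(a,b)+\Phi(1-a,1-b)=0. \tag{5.1}$$

Take the two one-sided derivatives of (5.1) in $y$ and use convexity. This shows that Φ has a two-sided derivative in the direction $(a',b')$ at each vector. That direction is not radial, so Φ is differentiable at both vectors. Thus
$$u(y)=\partial_1\Phi(a,b),\qquad w(y)=\partial_1\Phi(1-a,1-b)$$
are continuous and nondecreasing on the regular set, with $w\ge u$. Equality would make Φ linear between the two vectors, and (5.1) would give $\Phi(1,1)=0$. Hence
$$c(y)=(w-u)\,G(a)>0.$$

If all $y$ are regular, the union of the two cones spans. Indeed, by (5.1) its $z$-values are symmetric about the origin. If they lay on a line, Φ would equal a multiple of $b-a$ on an open cone. It would then majorize that multiple everywhere, contrary to $\Phi(1,1)<0$.

**Step 2: a differential equation for $G$.** Fix $0<s<T$, apply Lemma 2.4 to $B_s*B_{T-s}=B_T$, and work on the regular set. The only intermediate of the two-state pair is $m=F(y+s)$. With $A(y)=\Psi_1(a,m)$, the lemma gives $\Psi_1(1-a,1-m)=-A(y)$.

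Varying the first argument in (2.3) shows that $u$ and $w$ are subgradients of $\Psi_1(\cdot,1)$ at $a/m$ and $(1-a)/(1-m)$. Since they are continuous,
$$\Big(\frac Am\Big)'=u\Big(\frac am\Big)',\qquad \Big(\frac{-A}{1-m}\Big)'=w\Big(\frac{1-a}{1-m}\Big)'.$$
Eliminating $A'$ gives
$$\frac Am=u\,\frac am-ua-w(1-a)+(1-m)\frac{c}{G(m)}.$$
All terms are continuous and locally of bounded variation. Take differentials and subtract $d(A/m)=u\,d(a/m)$. The two terms $\pm c\,dy$ cancel, and division by $1-m$ leaves
$$d\Big(\frac{c}{G(m)}\Big)=-\frac{a\,du}{m}+\frac{(1-a)\,dw}{1-m}. \tag{5.2}$$

The functions $u,w,c$ do not depend on $s$. Fix a point $y$ where all three are differentiable, and let $s$ run through $(0,T)$. Then (5.2) shows that, for every $m\in(a,b)$,
$$G'(m)=\kappa+G(m)\Big(\frac\mu m-\frac\nu{1-m}\Big), \tag{5.3}$$
where $\kappa=c'/c$, $\mu=au'/c\ge0$ and $\nu=(1-a)w'/c\ge0$. So $G$ is analytic on $(a,b)$ for almost every regular $y$, and also for every nonregular $y$. These intervals cover $(0,1)$, and hence $G$ is analytic on $(0,1)$.

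**Step 3: affine $G$ leads to Example 3.3.** Suppose $G(m)=e_0(1-m)+e_1m$. With $\alpha_t,\rho_t$ as in (3.4), we have $g_t(a)=\min\{1,\rho_t+\alpha_ta\}$.

If $e_0=0$, merging all states but one shows that every pair in $B_t$ has $P\le\alpha_tP_0$. Conversely, every such pair arises by splitting and merging from the two-state pair $(1/\alpha_t,1)\in B_t$. So this is the CVaR nest. The case $e_1=0$ follows by reversal.

Let $e_0,e_1>0$, so that all $y$ are regular. Both terms in (5.1) are convex in $a$, hence affine. For $t<|I|$, the profile $\Phi_t$ is thus linear on each cone. The linear function on the lower cone minorizes $\Phi_t$, so it is negative at $(1,1)$. Passing to an equivalent profile and using (5.1), we obtain
$$\Phi_t(1,q)=\begin{cases}-\rho_t,&0\le q\le1-\rho_t,\\ q-\alpha_t-\rho_t,&q\ge\alpha_t/(1-\rho_t).\end{cases}$$
Its conjugate $v_t$ has domain $[0,1]$. Write $v_t=\rho_t+\alpha_tf_t$. Then $f_t$ is continuous, convex and increasing, fixes 0 and 1, and satisfies
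$$f_t(x)\ge\frac{1-\rho_t}{\alpha_t}\,x,\qquad 1-f_t(x)\le\frac{1-x}{1-\rho_t}. \tag{5.4}$$

Let $s+t=T<|I|$. Near each of the triples $(a,m,b)$ and $(1-a,1-m,1-b)$, both sides of (2.3) are linear. They agree at the triple, so their coefficients agree. This gives
$$\Psi_2=\Phi_t,\qquad \Psi_1(a,m)=\alpha_t\Phi_s(a,m)+\rho_t(m-a).$$
Conjugating the identity in Lemma 2.5(a) yields $v_T=\rho_t+\alpha_t\,v_s\circ f_t$, that is, $f_{s+t}=f_s\circ f_t$.

Extend $f_t$ to all $t$ by iteration and apply the Cherny–Filipović theorem to $1-f_t(1-x)$. It shows that $f_t$ is the flow of $-\Gamma$ for a concave $\Gamma\ge0$, possibly zero. Differentiating (5.4) at $t=0$ gives $\Gamma(x)\le\min\{e_1x,e_0(1-x)\}$. Hence $e=G-\Gamma$ satisfies (3.3), and $B_t$ is (3.5).

**Step 4: the alternatives for nonaffine $G$.** From now on $G$ is not affine. By analyticity, every $y$ is regular for every $T$. Also (5.3) holds on all of $(0,1)$ with fixed constants, and $\mu,\nu$ are not both zero.

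Suppose first that $1/G(m)$, $1/m$ and $1/(1-m)$ are linearly dependent. Then $G=m(1-m)/\ell(m)$ with ℓ affine. By (5.3), the rational function $G'/G$ has no poles other than 0 and 1. Since $G$ is not affine, ℓ is constant. We call $G=km(1-m)$ the *logistic case*.

Otherwise, combine (5.2) and (5.3):
$$\frac{dc-\kappa c\,dy}{G(m)}+\frac{a\,du-\mu c\,dy}{m}-\frac{(1-a)\,dw-\nu c\,dy}{1-m}=0.$$
Take densities with respect to a measure dominating the three numerators, and let $s$ range over the rationals in $(0,T)$. Linear independence makes all three numerators vanish. Therefore, for every $T$:

- On the upper cone, $\Phi_T(1,\cdot)$ is strictly convex if $\mu>0$ and affine if $\mu=0$.
- On the lower cone, the same holds with ν in place of μ.

**Step 5: two curved sides lead to Example 3.1.** Suppose $\mu,\nu>0$, or that we are in the logistic case. Let $S$ consist of the vectors of $\operatorname{dom}\Phi$ with positive coordinates near which Φ is not linear.

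We claim that each upper or lower vector is a sum of at most two vectors of $S$, with Φ additive on that sum. Outside the logistic case, these vectors belong to $S$ by Step 4. In the logistic case, all likelihood ratios of two-state pairs in $B_T$ lie between $\exp(-kT)$ and $\exp(kT)$. A small multiple of any vector of $\operatorname{dom}\Phi$ occurs in such a pair. So $\operatorname{dom}\Phi(1,\cdot)$ lies in that interval, and a vector outside $S$ can be split along the two ends of its maximal linear piece. This proves the claim.

Hence $S$ spans, and Lemma 2.5(b) and (c) make $m-a$ a linear function of $z$ on $S$. Split the two-state pair into vectors of $S$, take an intermediate, and merge back. We find that all the functions
$$y\mapsto F(y+s)-F(y),\qquad 0<s<T,$$
lie in the two-dimensional space $\mathcal W$ spanned on $I_T$ by $b-a$ and $\Phi(a,b)$.

As in the classical treatment of Levi-Civita's functional equation, differentiation in $s$ puts $F',F'',F'''$ in $\mathcal W$. The first two are independent because $F''/F'=G'(F)$ is not constant. So they span $\mathcal W$, and $F'$ solves a second-order linear equation with constant coefficients. Consequently $F$ extends to an entire function of exponential type, and the zeros of $F'$ are simple. This excludes the logistic case, in which $F$ has poles.

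Equation (5.3) now holds throughout the complex plane in the form
$$F(1-F)(F''-\kappa F')=F'^2\big(\mu(1-F)-\nu F\big).$$
It shows that $F(1-F)$ and $F'$ vanish at the same points. These are then double zeros of $F(1-F)$. Hadamard's factorization theorem gives
$$F'^2=C\exp(ky)\,F(1-F),$$
with $C>0$ and $k$ real. If $k\ne0$, integration gives $F=\sin^2(C_1\exp(ky/2)+C_2)$, which is not of exponential type. So $k=0$. After rescaling $t$ and shifting $y$, we have $F(y)=\sin^2y$ on $I=(0,\pi/2)$.

Thus $\mathcal W$ is spanned by $\sin2y$ and $\cos2y$. Another basis consists of
$$b-a=\sin T\sin(2y+T),\qquad H_T(a,b)=(b-a)\cos T-\sin T\sin2y.$$
Like Φ, both of these change sign when the upper vector is replaced by the lower one. After passing to an equivalent profile, we therefore have $\Phi_T=H_T$ on both cones.

The cones cover all positive ratios outside $[\cos^2T,\sec^2T]$, an interval of length $O(T^2)$. Inside that interval, both convex functions lie between the same chord and the same two end tangents. They differ by $O(T^4)$. Hence for a constant $K$ and all small $T$,
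$$B(H_{T-KT^3})\subset B_T\subset B(H_{T+KT^3}).$$
Compose $n$ times with $T=t/n$ and let $n\to\infty$. Since $B_t$ is closed, it is the system of Example 3.1.

**Step 6: one curved side leads to Example 3.2.** Reversal replaces $G(m)$ by $G(1-m)$ and exchanges μ with ν. So it remains to treat $\nu=0<\mu$, outside the logistic case. Solving (5.3) gives
$$G(m)=\frac{km^\mu+\kappa m}{1-\mu}\quad(\mu\ne1),\qquad G(m)=km+\kappa m\log m\quad(\mu=1). \tag{5.5}$$
As $G$ is concave and not affine, $k>0$ in the first case and $\kappa<0$ in the second. In both cases $G(0+)=0$, so $g_t(0+)=o(t)$.

For $t<|I|$, normalize $\Phi_t$ to equal $-a$ on the lower cone, and put $\Theta_t(a,b)=\Phi_t(a,b)+a$. Then $\Theta_t\ge0$, it vanishes on the lower cone, and it equals 1 at upper vectors. For $s+t=T<|I|$, inequality (2.3) becomes
$$\Theta_T(a,b)\le\lambda_1\Theta_s(a,m)+\lambda_2\Theta_t(m,b)+L(a,m,b), \tag{5.6}$$
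with $L$ linear and $L(1,1,1)=1-\lambda_1-\lambda_2$. Near the triple belonging to a lower vector, all three Θ-terms vanish. There $L\ge0$, with equality at the triple itself. So $L=0$ and $\lambda_1+\lambda_2=1$.

We claim that the planar sets $D_t=\{\Theta_t\le1\}$ satisfy $D_s*D_t=D_T$ as relations. One inclusion follows from (5.6). For the other, take $(a_0,b_0)\in D_T$. The $z$-values of the lower cone form an open cone containing the negative of the $z$-value of any upper vector. For small ε, we can therefore form a tight list from $\varepsilon(a_0,b_0)$, one upper vector, and one vector of the lower cone. Its total mass is $1+\varepsilon\Theta_T(a_0,b_0)$.

Take an intermediate. At the upper vector it is $F(y+s)$, by Lemma 2.5(b), and this state contributes 1 to each of $\sum\Theta_s$ and $\sum\Theta_t$. Both sums are at most the total mass. So the intermediate mass $\varepsilon m_0$ of the first state satisfies $\Theta_s(a_0,m_0)\le1$ and $\Theta_t(m_0,b_0)\le1$. This proves the claim.

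Let $\hat g_t(a)=\max\{b\mid(a,b)\in D_t\}$ for $a>0$. This function is concave and agrees with $g_t$ on $F(I_t)$, so it is finite. The lower cone consists of recession directions of $D_t$, and its ratios approach $1-g_t(0+)$. All slopes of $\hat g_t$ are therefore at least $1-g_t(0+)=1-o(t)$. By the claim, $\hat g_t$ is the $n$-fold iterate of $\hat g_{t/n}$. Letting $n\to\infty$, we obtain
$$\hat g_t'\ge1\quad\text{almost everywhere on }(0,\infty). \tag{5.7}$$

Next we show that $g=\hat g_t$ is analytic on $(0,\infty)$ when $2t<|I|$. Take $s=t$, any $a>0$, $m=g(a)$ and $b=g(m)$. The ratios $m/a$, $b/m$ and $b/a$ lie between 1 and ratios in the respective upper cones, so they are interior to the respective domains. All three Θ-values in (5.6) thus equal 1, and $m$ minimizes its right side.

Where $g$ is differentiable, the gradient of $\Theta_t$ at $(a,g(a))$ is
$$\frac{(-g'(a),\,1)}{g(a)-ag'(a)}.$$
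The denominator is nondecreasing in $a$ and is positive for small $a$ by regularity. The optimality of $m$ now gives, almost everywhere,
$$g'(m)=\frac{\lambda_1\,g(m)}{m-\lambda_2\,a\,g'(a)},\qquad a=g^{-1}(m),$$
with a positive denominator. If $g$ is analytic on $(0,r)$, this is a linear equation with an analytic coefficient on $(g(0+),g(r))$, so $g$ is analytic there too. We can start with $r=\sup F(I_t)$, which exceeds $g(0+)$ because $2t<|I|$. By (5.7) the iterates of $r$ tend to ∞. So $g$ is analytic on $(0,\infty)$.

The formula for the flow of (5.5) therefore describes $\hat g_t$ on the whole half-line. For $\mu=1$, it is a multiple of $a^{\exp(\kappa t)}$ with $\kappa<0$, contradicting (5.7). For $\mu\ne1$, it is
$$\hat g_t(a)^{1-\mu}=\alpha_ta^{1-\mu}+\rho_t,\qquad \alpha_t=\exp(\kappa t),\qquad \rho_t=k\int_0^t\alpha_r\,dr>0.$$
If $\mu>1$, this makes $\hat g_t$ bounded, again contradicting (5.7). Hence $p=1/(1-\mu)$ lies in $(1,\infty)$, and (5.7) forces $\kappa\ge0$.

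Now $G(1-)>0$, so the ratios in the lower cone extend down to 0. Thus $D_t$ is the entire region under $\hat g_t$, and its gauge is
$$\Theta_t(a,b)=\rho_t^{-p}\big(b^{1/p}-\alpha_ta^{1/p}\big)_+^p.$$
This is (3.1). □

Two questions are left open. We have not shown that five is the least number of states for which the theorems hold. Nor have we classified the collapses that occur at one isolated pair of radii when neither layer is strict.

## References

[1] Ahmadi-Javid, A., "Entropic value-at-risk: a new coherent risk measure," *Journal of Optimization Theory and Applications* **155** (2012), 1105–1123.

[2] Bauer, M., Le Brigant, A., Lu, Y., and Maor, C., "The $L^p$-Fisher-Rao metric and Amari-Čencov α-connections," arXiv:2306.14533.

[3] Bennouna, A., and Van Parys, B., "Holistic robust data-driven decisions," arXiv:2207.09560.

[4] Ben-Tal, A., den Hertog, D., De Waegenaere, A., Melenberg, B., and Rennen, G., "Robust solutions of optimization problems affected by uncertain probabilities," *Management Science* **59** (2013), 341–357.

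[5] Bhattacharyya, A., "On a measure of divergence between two multinomial populations," *Sankhyā* **7** (1946), 401–406.

[6] Čencov, N. N., *Statistical Decision Rules and Optimal Inference*, American Mathematical Society, 1982.

[7] Cherny, A., and Filipović, D., "Concave distortion semigroups," arXiv:1104.0508.

[8] De Ponti, N., "Metric properties of homogeneous and spatially inhomogeneous F-divergences," arXiv:1902.06305.

[9] Eckstein, M., Miller, T., and Życzkowski, K., "The max-type quasimetrics on probability simplices," arXiv:2510.27368.

[10] Kafka, P., Österreicher, F., and Vincze, I., "On powers of f-divergences defining a distance," *Studia Scientiarum Mathematicarum Hungarica* **26** (1991), 415–422.

[11] Khosravifard, M., Fooladivanda, D., and Gulliver, T. A., "Confliction of the convexity and metric properties in f-divergences," *IEICE Transactions on Fundamentals* **E90-A** (2007), 1848–1853.

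[12] Kuhn, D., Shafiee, S., and Wiesemann, W., "Distributionally robust optimization," arXiv:2411.02549.

[13] Rockafellar, R. T., *Convex Analysis*, Princeton University Press, 1970.

[14] Rockafellar, R. T., "Distributional robustness, stochastic divergences, and the quadrangle of risk," *Computational Management Science* **21** (2024).

[15] Rockafellar, R. T., and Uryasev, S., "The fundamental risk quadrangle in risk management, optimization and statistical estimation," *Surveys in Operations Research and Management Science* **18** (2013), 33–53.
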